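# Generation from Infinitely Many Noisy Examples: Every Sublinear Rate Is a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman and Raman (2025) study generation in the limit when an adversary inserts finitely many negative examples into the stream. They show that every non-uniformly generatable class withstands such noise. We ask how much more a class can withstand: if about $f(t)$ of the first $t$ examples may be negative, for which sublinear concave rates $f$ is generation possible? Countable classes are known to tolerate every such rate. For general classes, we prove that the tolerated rates can be *any* downward closed set, where rates are compared up to an additive constant. Every nonempty such set is realized by a class of Closure dimension zero. In particular, each rate is the exact threshold of some class, and this class can be taken topologically closed. We also give a class that tolerates every known sublinear rate but not sublinear noise of unknown rate. Finally, the hierarchy collapses for generators that ignore the order of their examples. For them, tolerating any one unbounded rate is equivalent to non-uniform noise-dependent generatability.

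## 1 Introduction

In the model of Kleinberg and Mullainathan (2024), an adversary enumerates the positive examples of an unknown hypothesis, and a generator must eventually produce positive examples that it has not been shown. Li, Raman and Tewari (2025) developed this model for arbitrary, possibly uncountable, hypothesis classes. Raman and Raman (2025) then let the adversary insert an unknown finite number of negative examples. Their Theorem 3.9 shows that this noise is harmless, in the limit, for every class that is non-uniformly generatable without noise.

The generator behind that theorem discards the older half of the stream, so its analysis needs the noise to stop. This raises a question about the boundary of the model.

> *If the noise never stops, does it matter how fast it accumulates? Which sets of growth rates can a class tolerate?*

Existing results suggest that the rate should not matter. Every countable class is generatable in the limit whenever the fraction of noise tends to zero (Mehrotra et al., 2025). For uniform and non-uniform generation, tolerating one noisy example implies tolerating any finite number (Li and Zhang, 2026). A generator also turns noisy examples into cleaner ones. One might therefore hope to compose it with itself and amplify tolerance of $\log t$ noise into tolerance of $\sqrt t$ noise.

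We show that no general amplification of this kind exists. Our contributions are as follows.

**(1)** We characterize the possible sets of tolerated rates.

> **Theorem (Informal).** A set of sublinear concave rates is the set tolerated by some class if and only if it is downward closed. If the set is nonempty, the class can be chosen so that one example suffices for generation when there is no noise.

Thus tolerating $f$ guarantees tolerating $g$ exactly when $g\le f+O(1)$. A finite amount is the only extra noise that always comes for free.

**(2)** We show that exact thresholds occur for classes defined by constraints on finitely many examples at a time.

> **Theorem (Informal).** For every rate $f$, some closed class tolerates exactly the rates $g\le f+O(1)$.

**(3)** We show that knowledge of the rate matters.

> **Theorem (Informal).** Some class tolerates every sublinear rate, although no single generator for it handles all $o(t)$ noise.

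**(4)** We show that these thresholds depend on the order of the stream.

> **Theorem (Informal).** Generators that see only the set of examples tolerate either every rate or no unbounded rate. The first case holds exactly for non-uniformly noise-dependent generatable classes.

The main difficulty lies in the lower bounds. We choose the noise after seeing all outputs of the generator under attack. Making one output wrong can force further examples to be noise, these can force others, and the whole cascade must fit within a budget that is sharp up to an additive constant.

### 1.1 Related Work

**Generation with Finite Noise.** Raman and Raman (2025) characterize uniform noise-dependent generatability by the Noisy Closure dimension. Li and Zhang (2026) show that noise-level one already decides this property, and they characterize its non-uniform version. Butoi and Cotterell (2026) bound the sample complexity for finite collections. Closest to our hierarchy is that of Bai, Panigrahi and Zhang (2026): for each integer $i$, some class is generatable in the limit with $i$ noisy examples but not with $i+1$. Our hierarchy starts above all of these levels, at unknown finite noise.

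**Infinite Noise.** Mehrotra et al. (2025) study countable classes under vanishing and constant noise fractions. Our results describe what replaces their vanishing-noise theorem when countability is dropped. Jain (1994) proves hierarchies for the identification of computable functions according to the density of inaccuracies. All noise considered here has density zero. Panigrahi, Wei and Zhang (2026) prove hierarchies for the rate of errors in the generator's *output*.

**Set-driven Generation and Borrowed Techniques.** Li, Han, Jiang and Gao (2026) characterize noiseless generatability in the limit and show that the order of the examples can always be ignored there. We show that the latter fails at every unbounded rate. Defining a class as the success set of a fixed learner is in the spirit of the self-learning classes of Case and Kötzing (2016). We also use locking sequences (Blum and Blum, 1975), systematic sampling (Madow, 1949), and a Helly-type argument in the style of Baker and Pixley (1975).

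## 2 Preliminaries

Let $\mathbb N=\{1,2,\dots\}$, let $\mathcal X$ be countably infinite, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. We assume the Uniformly Unbounded Support (UUS) property: $\operatorname{supp}(h)=\{x:h(x)=1\}$ is infinite for every $h\in\mathcal H$. A *generator* $\mathcal G$ is a deterministic map from finite sequences of examples to examples.

A *stream* is an infinite sequence of distinct examples. Thus time counts distinct examples, and an adversary cannot earn a larger noise budget by repeating itself. We write $x_{1:t}$ for the first $t$ terms of a stream $x$, and also for their set. The generator *succeeds* on $(h,x)$ if $\mathcal G(x_{1:t})\in\operatorname{supp}(h)\setminus x_{1:t}$ for all large $t$.

### 2.1 Generation with Finite Noise

For a finite $S\subseteq\mathcal X$, let $\mathcal H(S;n)=\{h\in\mathcal H:|S\setminus\operatorname{supp}(h)|\le n\}$. The closure $\langle S\rangle_{\mathcal H,n}$ is the intersection of the supports of these hypotheses, or $\bot$ if there are none. The *Noisy Closure dimension* $\operatorname{NC}_n(\mathcal H)$ is the supremum of $|S|$ over those $S$ whose closure is a finite set, and is $0$ if there is no such $S$. The *Closure dimension* is $\operatorname{C}(\mathcal H)=\operatorname{NC}_0(\mathcal H)$.

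A class is *non-uniformly noise-dependent generatable* if some generator has the following property. For all $h$ and $n$, there is a $d$ such that, on every sequence with at most $n$ negative terms, all outputs are new and positive once $d$ distinct examples have appeared.

**Lemma 2.1** (Raman and Raman, 2025, Lemmas 3.6 and 3.8).

1. *If $\mathcal H$ is the union of classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ with $\operatorname{NC}_i(\mathcal H_i)<\infty$ for all $i$, then $\mathcal H$ is non-uniformly noise-dependent generatable.*
2. *If $\mathcal H$ is non-uniformly noise-dependent generatable, then it is the union of classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ with $\operatorname{NC}_1(\mathcal H_i)<\infty$ for all $i$.*

### 2.2 Generation with Infinite Noise

**Definition 2.2** (Rate). A *rate* is a concave non-decreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(t)/t\to0$ as $t\to\infty$. We write $g\preceq f$ if $\sup_{t\in\mathbb N}(g(t)-f(t))<\infty$. A set $\mathcal F$ of rates is *downward closed* if it contains every rate $g$ with $g\preceq f$ for some $f\in\mathcal F$.

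**Definition 2.3** (Noise Spectrum). Let $n_h(x_{1:t})=|x_{1:t}\setminus\operatorname{supp}(h)|$. A stream $x$ is *$f$-bounded* for $h$ if
$$\sup_t\big(n_h(x_{1:t})-f(t)\big)<\infty.$$
It is an *$f$-noisy enumeration* of $h$ if it also contains all of $\operatorname{supp}(h)$. A generator *tolerates $f$* on $\mathcal H$ if it succeeds on every $f$-noisy enumeration of every $h\in\mathcal H$. The *noise spectrum* $\operatorname{Spec}(\mathcal H)$ is the set of rates tolerated on $\mathcal H$ by some generator.

Since a generator can delete repetitions, $0\in\operatorname{Spec}(\mathcal H)$ holds exactly when $\mathcal H$ is noisily generatable in the limit in the sense of Raman and Raman (2025).

## 3 Characterizing Noise Spectra

### 3.1 Which Spectra Occur

We begin with an example that shows how our lower bounds work. Split $\mathcal X$ into two infinite sets $A$ and $A'$, and take all hypotheses whose support contains one of them. This class is noisily generatable in the limit by Theorem 3.10 of Raman and Raman (2025).

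It tolerates no unbounded rate $g$. To see this, present a stream that lists all of $\mathcal X$. A generator that succeeds for the all-ones hypothesis produces infinitely many distinct outputs, say infinitely many in $A'$. Declare a sufficiently sparse infinite set of these outputs negative. The same stream is then a $g$-noisy enumeration of a hypothesis in the class, and the generator errs infinitely often.

So a spectrum can consist of the bounded rates alone, while for countable classes it consists of all rates. Our main result is that every other conceivable spectrum also occurs.

**Theorem 3.1** (Characterization of Noise Spectra). *Let $\mathcal F$ be a set of rates. There is a UUS class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with $\operatorname{Spec}(\mathcal H)=\mathcal F$ if and only if $\mathcal F$ is downward closed. If $\mathcal F$ is also nonempty, one can take $\operatorname{C}(\mathcal H)=0$.*

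For example, some class tolerates $\sqrt t$ but not $\sqrt t+\log(1+t)$. Another tolerates $t^\alpha$ exactly for $\alpha<1/2$. Given two $\preceq$-incomparable rates, some class tolerates both but no rate above both.

**The construction.** Let $T$ be the set of finite sequences of natural numbers, including the empty one. We call its members *nodes*. Let $P=\{\pi_1,\pi_2,\dots\}$ be a set disjoint from $T$. By relabeling, we may take
$$\mathcal X=(P\cup T)\times\mathbb N .$$
We call $\{v\}\times\mathbb N$ *column $v$*, and say that it is *plain* if $v\in P$. A hypothesis $h$ is *tail-closed* if $h(v,j)=1$ implies $h(v,j+1)=1$. Column $v$ is *damaged* if $h(v,1)=0$. For tail-closed $h$, every undamaged column is entirely positive.

Fix an injection $e:\mathcal X\times(\mathbb N\cup\{0\})\to\mathbb N$. The *code* of a stream $y$ and a rate $f$ is
$$\xi(y,f)=\big(e(y_t,\lfloor f(t)\rfloor)\big)_{t\ge1}\in\mathbb N^{\mathbb N}.$$
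Each finite prefix of a code is a node and so names a column.

**Definition 3.2.** For any set $\mathcal F$ of rates, $\mathcal H_{\mathcal F}$ consists of the tail-closed $h$ with nonempty support that satisfy the following condition. Whenever $f\in\mathcal F$ and $y$ is $f$-bounded for $h$, only finitely many prefixes of $\xi(y,f)$ are damaged.

**Lemma 3.3** (Upper Bound). *Every subclass of $\mathcal H_{\mathcal F}$ is UUS, has Closure dimension $0$, and tolerates every $f\in\mathcal F$.*

*Proof.* A positive example forces the rest of its column to be positive. This gives the first two claims. To tolerate $f$, answer $y_{1:t}$ with an unseen example from the column named by the length-$t$ prefix of $\xi(y,f)$. This prefix depends only on $y_{1:t}$ and $f$. On an $f$-bounded stream, its column is undamaged for all large $t$. ∎

**Lemma 3.4** (Lower Bound). *Let $\mathcal F$ be nonempty, and let $g$ be a rate with $g\not\preceq f$ for every $f\in\mathcal F$. Then $g\notin\operatorname{Spec}(\mathcal H_{\mathcal F})$.*

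As in the example, we present all of $\mathcal X$ and make infinitely many outputs negative. This is easy unless the outputs' columns accumulate along a code $\xi(y,f)$. In that case we stay inside the class by making so many terms of $y$ negative that $y$ is no longer $f$-bounded. Those terms may themselves accumulate along another code, and so on. The key step shows that each code can be handled while creating at most one new obligation. The proof is in Appendix A.

*Proof of Theorem 3.1.* If $g\preceq f$, every $g$-noisy enumeration is $f$-noisy. Hence spectra are downward closed. If $\mathcal F$ is nonempty and downward closed, Lemmas 3.3 and 3.4 give $\operatorname{Spec}(\mathcal H_{\mathcal F})=\mathcal F$.

For the empty spectrum, take all hypotheses with infinite support. The adversary always presents an example different from all earlier inputs and outputs, and takes the presented set as the support. No output is then both new and positive. ∎

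### 3.2 Exact Thresholds for Closed Classes

Membership in $\mathcal H_{\mathcal F}$ involves the limiting behavior of all streams, and one may suspect that the hierarchy comes from this complexity. It does not. Call a class *closed* if it is closed in the product topology. Equivalently, every hypothesis outside it is excluded by its values on finitely many examples.

**Theorem 3.5** (Every Rate Is the Threshold of a Closed Class). *For every rate $f$, there is a closed UUS class $\mathcal K_f$ with $\operatorname{C}(\mathcal K_f)=0$ and $\operatorname{Spec}(\mathcal K_f)=\{g:g\preceq f\}$.*

The proof, in Appendix B, replaces "finitely many" in Definition 3.2 by an explicit bound that our adversary respects.

### 3.3 Known versus Unknown Rates

For countable classes, one generator handles all enumerations with $n_h(x_{1:t})=o(t)$ (Mehrotra et al., 2025). In general, even a full spectrum does not provide such a generator.

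**Theorem 3.6** (Every Rate $\ne$ Unknown Rate). *There is a UUS class $\mathcal H$ with $\operatorname{C}(\mathcal H)=0$ whose spectrum contains every rate, and for which the following holds. Every generator fails on some pair $(h,x)$ with $h\in\mathcal H$, with $x$ containing $\operatorname{supp}(h)$, and with $n_h(x_{1:t})=o(t)$.*

The proof is in Appendix C.

### 3.4 Set-driven Generators

A generator is *set-driven* if its output depends only on the set of examples seen. For these generators the rate does not matter.

**Theorem 3.7** (Collapse for Set-driven Generators). *For a UUS class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ is non-uniformly noise-dependent generatable.*
2. *Every rate is tolerated on $\mathcal H$ by some set-driven generator.*
3. *Some unbounded rate is tolerated on $\mathcal H$ by a set-driven generator.*

The proof is in Appendix D.

**Corollary 3.8** (Order Is Needed at Every Unbounded Rate). *For every unbounded rate $f$, the class $\mathcal K_f$ tolerates $f$, but not by a set-driven generator.*

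*Proof.* Otherwise Theorem 3.7 would give $2f\in\operatorname{Spec}(\mathcal K_f)$, although $2f\not\preceq f$. ∎

## 4 Discussion and Open Questions

We determined which sets of sublinear rates a hypothesis class can tolerate. Two directions remain.

**Randomized Generators.** Our generators are deterministic, as in Raman and Raman (2025), and this matters for classes of Closure dimension $0$. Given $g$, choose increasing times $t_i$ with $\sum_i(g(t_i)+1)/t_i<\infty$. At time $t_i$, pick a uniformly random observed example, and play from its closure until $t_{i+1}$. By the Borel–Cantelli lemma, this succeeds almost surely on each fixed $g$-noisy enumeration. Which spectra occur for randomized generators on arbitrary classes?

**Bounded VC Dimension.** Theorem 3.5 shows that closedness does not remove exact thresholds. Is every rate also the threshold of a class of finite VC dimension?

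## A Proof of Lemma 3.4

The assumptions imply that $g$ is unbounded. Replacing $g(t)$ by $\min\{g(t),t\}$ changes it only on a bounded interval. We may therefore assume $g(t)\le t$, and concavity then makes $g$ 1-Lipschitz.

Fix a non-decreasing unbounded $k:\mathbb N\to\mathbb N$ with
$$k(t)^2g(t)/t\to0,\tag{1}$$
for instance $k(t)=\lceil(t/g(t))^{1/3}\rceil$. We only use times $t$ large enough that $k(t)\le t$.

### A.1 The Stream

Call the examples $(v,1)$ with $v\in P$ *heads*, and all other examples *rare*. Choose integers $0=p_0<p_1<\cdots$ such that, for $i\ge1$,
$$g(p_i)\ge g(p_{i-1})+2\qquad\text{and}\qquad g\big(k(\lceil p_i/2\rceil)\big)\ge2i.$$
In particular $p_i\ge p_{i-1}+2$. Let the stream $x$ list all rare examples at positions $p_1,p_2,\dots$ and all heads at the remaining positions. If $r(u)$ is the number of rare examples in $x_{1:u}$, then
$$r(u)\le \tfrac12g(u),\qquad r(2t)\le\tfrac12g(k(t)),\qquad r(u)-r(u')\le g(u)-g(u')+1\quad(u'\le u).\tag{2}$$

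For $B\subseteq\mathcal X$, write $B[u]=|B\cap x_{1:u}|$. Call $B$ *affordable* if:

- it meets only finitely many columns;
- it meets each in an initial segment, possibly the whole column;
- $B[u]\le g(u)+1$ for all $u$.

By (2), any single column is affordable. For $Z\subseteq\mathcal X$, let $Z^\downarrow=\{(v,i):i\le j\text{ for some }(v,j)\in Z\}$.

### A.2 Sequences of Sets of Columns

Two columns are *related* if they are equal, or if both are nodes and one is a prefix of the other. Let $I\subseteq\mathbb N$ be infinite. A sequence $(Q_t)_{t\in I}$ of finite nonempty sets of columns is:

- *constant* if all $Q_t$ equal the same singleton;
- *scattered* if no member of $Q_t$ is related to a member of $Q_{t'}$ for $t\ne t'$;
- *convergent to $\zeta\in\mathbb N^{\mathbb N}$* if, for each prefix $\rho$ of $\zeta$ and all large $t\in I$, every member of $Q_t$ is a node extending $\rho$.

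In the last two cases, each column belongs to only finitely many $Q_t$.

List $T$ so that each node comes after its proper prefixes, and let $T_k$ be the first $k$ nodes. Partition $T$ into $2k$ *$k$-blocks*, two for each $s\in T_k$. The first is $\{s\}$. The second consists of the nodes outside $T_k$ whose longest prefix in $T_k$ is $s$.

**Lemma A.1.** *Suppose that $k(t)\to\infty$, and that each $Q_t$, $t\in I$, is a single column or a finite nonempty subset of a $k(t)$-block. Then some infinite subsequence is constant, scattered, or convergent.*

*Proof.* If infinitely many $Q_t$ are singletons, keep only those and write $Q_t=\{s_t\}$. Otherwise keep only the non-singletons. Each of these lies in a block of the second kind, and we let $s_t$ be the node defining that block. In either case, every member of $Q_t$ equals or extends $s_t$.

There is no infinite sequence of ever shorter prefixes. By Ramsey's theorem, we may therefore assume that the $s_t$ are pairwise unrelated, strictly increasing in the prefix order, or all equal. The first case is scattered and the second is convergent. For singletons, the third case is constant.

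It remains to treat blocks of the second kind with $s_t=s$ for all $t$. Thin the sequence so that $Q_t\subseteq T_{k(t')}$ whenever $t<t'$. Each member of $Q_t$ then extends a child of $s$ in $T_{k(t')}$. Each member of $Q_{t'}$ extends a child of $s$ outside $T_{k(t')}$. Hence the sequence is scattered. ∎

### A.3 Overloading One Code

A plain column is *free at time $t$* if its head is not in $x_{1:k(t)}$ and none of its rare examples is in $x_{1:2t}$. At most $k(t)+r(2t)\le2k(t)$ plain columns are not free. Given a stream $y$, let $c(t)$ be the number of terms of $y_{1:t}$ outside the free plain columns.

**Lemma A.2.** *Let $y$ be a stream and let $0\le a\le k(t)$ be an integer. There is a set $D$ of columns, free at time $t$, such that:*

1. *at least $g(t)-c(t)g(t)/t-g(a)$ terms of $y_{1:t}$ lie in columns of $D$;*
2. *for every $u\ge a$, at most $g(\min\{u,2t\})-g(a)+1$ columns of $D$ have their head in $x_{1:u}$.*

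*Proof.* Let $v_1,\dots,v_m$ be the free columns met by $y_{1:t}$, ordered by the positions of their heads in $x$. The head of $v_i$ has position at least $a+i$. Let $w_i\ge1$ be the number of terms of $y_{1:t}$ in $v_i$.

Put $\Delta_i=g(a+i)-g(a)$ and $\delta_i=\Delta_i-\Delta_{i-1}$. The $\delta_i$ are non-increasing and lie in $[0,1]$. Draw $\theta$ uniformly from $[0,1)$, and put $v_i$ in $D$ when $\lfloor\Delta_i+\theta\rfloor>\lfloor\Delta_{i-1}+\theta\rfloor$. This has probability $\delta_i$.

At most $\Delta_i+1$ of the first $i$ columns are chosen. If exactly $i$ of the $m$ heads lie in $x_{1:u}$, then $a+i\le\min\{u,2t\}$. So item 2 holds for every $\theta$.

Let $W_i=w_1+\dots+w_i$. Since $W_{i-1}+1\ge i$, we have $w_i\delta_i\ge\delta_{W_{i-1}+1}+\dots+\delta_{W_i}$. The expected number of terms in columns of $D$ is therefore at least
$$\Delta_{W_m}\ge g(t-c(t))-g(a)\ge\Big(1-\frac{c(t)}t\Big)g(t)-g(a),$$
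where the last step uses concavity. Some $\theta$ attains at least the expectation. ∎

Call a sequence *live* if it equals $\xi(y,f)$ for some stream $y$ and some $f\in\mathcal F$. A node is *$j$-overloaded by $B$* if it has a prefix of the form $(e(y_1,m_1),\dots,e(y_t,m_t))$ with
$$|B\cap\{y_1,\dots,y_t\}|>m_t+j.$$
This property persists when the node is extended, $B$ is enlarged, or $j$ is decreased.

**Lemma A.3.** *For every live $\xi$, there are an infinite $I\subseteq\mathbb N$ and finite sets of columns $(Q_t)_{t\in I}$ that are all empty, constant, scattered, or convergent, with the following property.*

*Let $B$ be affordable. If the $Q_t$ are empty, assume that $B$ is finite. If they all equal $\{v\}$, assume that $B$ contains column $v$. Fix $j\in\mathbb N$ and a finite set $E$ of columns. Then for all large $t\in I$ there is an affordable $B'\supseteq B$ such that:*

1. *$B'\setminus B$ is finite and avoids the columns in $E$;*
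2. *every node whose column meets $B'\setminus B$ belongs to $Q_t$;*
3. *the length-$t$ prefix of $\xi$ is $j$-overloaded by $B'$.*

*Proof.* Write $\xi=\xi(y,f)$ with $f\in\mathcal F$. Since $g\not\preceq f$, there is an infinite $I$ along which $g(t)-f(t)\to\infty$. After shrinking $I$, one of the two cases below holds for all $t\in I$.

In each case we choose $Q_t$ and $a$, take $D$ from Lemma A.2, and set $B'=B\cup Z^\downarrow$. Here $Z$ consists of the terms of $y_{1:t}$ in the columns of $D\cup Q_t$. Item 2 is then immediate. Item 1 holds for large $t$, because a fixed column is eventually not free, and it either lies in finitely many $Q_t$ or is already contained in $B$. It remains to check item 3 and the bound on $B'[u]$. Write $u'=\min\{u,2t\}$.

**Case 1: $c(t)\le t/g(t)$.** Let $Q_t=\emptyset$, and fix $a$ with $g(a)\ge|B|+1$. For large $t$ we have $a\le k(t)$ and
$$|B'\cap y_{1:t}|\ge g(t)-1-g(a).$$
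This gives item 3.

For $u<a$ we have $B'[u]=B[u]$. All new rare examples occur after position $2t$. So for $u\ge a$, Lemma A.2 and (2) give
$$B'[u]\le|B|+\big(g(u')-g(a)+1\big)+\big(g(u)-g(u')+1\big)\le g(u)+1.$$

**Case 2: $c(t)>t/g(t)$.** Form at most $4k(t)$ groups of columns: the $k(t)$-blocks, and one singleton for each plain column that is not free. Some group contains at least $c(t)/(4k(t))$ terms of $y_{1:t}$. Let $Q_t$ be the columns of that group met by $y_{1:t}$. Shrink $I$ using Lemma A.1, and take $a=k(t)$.

The sets $D$ and $Q_t$ are disjoint, so
$$|B'\cap y_{1:t}|\ge g(t)-\frac{c(t)g(t)}t-k(t)+\frac{c(t)}{4k(t)}.$$
By (1) and $c(t)>t/g(t)$, each subtracted term is at most $c(t)/(8k(t))$ for large $t$. The right side is then at least $g(t)$, which gives item 3.

Let $b$ be the number of heads in $B$, and fix $u_0$ with $g(u_0)\ge2(b+1)$. Apply item 1 with $E$ enlarged by the columns meeting $x_{1:u_0}$. For large $t$, it gives $B'[u]=B[u]$ for all $u\le u_0$.

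The set $Q_t$ contributes at most one head, and no head of $D$ lies in $x_{1:k(t)}$. Hence for $u_0<u\le k(t)$,
$$B'[u]\le b+1+r(u)\le g(u).\tag{3}$$
For $u>k(t)$, (2) gives $r(u)\le\frac12g(k(t))+g(u)-g(u')+1$. Therefore
$$B'[u]\le b+1+r(u)+g(u')-g(k(t))+1\le g(u)+b+3-\tfrac12g(k(t)),$$
which is at most $g(u)$ for large $t$. ∎

Fix such sets $(Q_t)$ for each live $\xi$. We call the passage from $B$ to $B'$ a *move for $\xi$*. Its *batch* is the set of nodes whose columns meet $B'\setminus B$.

### A.4 Moves against the Generator

Fix a generator $\mathcal G$ and let $z_t=\mathcal G(x_{1:t})$. The all-ones hypothesis belongs to $\mathcal H_{\mathcal F}$, and $x$ enumerates it. If $\mathcal G$ fails on this pair, we are done. Otherwise $z_t\notin x_{1:t}$ for all large $t$, so there are infinitely many distinct outputs.

Apply Lemma A.1 to the singletons consisting of the columns of these outputs. Suppose that the resulting subsequence is constant, with column $v$. The hypothesis whose negative set is column $v$ belongs to $\mathcal H_{\mathcal F}$, the stream $x$ is a $g$-noisy enumeration of it, and $\mathcal G$ fails on it.

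We may therefore assume that the subsequence is scattered or convergent. For affordable $B$ and large $t$ in the subsequence, $B\cup\{z_t\}^\downarrow$ is affordable. Indeed, with $b$ and $u_0$ as above, the added column avoids $x_{1:u_0}$, and (3) applies to every $u>u_0$.

Introduce a symbol $\xi_0$ for the generator's outputs. Its sets $Q_t$ are the singletons just selected, and a *move for $\xi_0$* adds $\{z_t\}^\downarrow$ to $B$. Batches are defined as before.

### A.5 Scheduling the Moves

Define a chain $\xi_0,\xi_1,\dots$ as follows. If the sets of $\xi_n$ converge to a live sequence, call that sequence $\xi_{n+1}$. Otherwise the chain ends at $\xi_n$.

Only the last member of a finite chain can have empty or constant sets. If it has constant sets $\{v\}$, start with $B$ equal to column $v$. In every other case start with $B=\emptyset$. Since each move adds a finite set, the assumptions of Lemma A.3 will always hold.

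We enlarge $B$ in rounds. Round $i$ makes one move for each of
$$\xi_{n_i},\ \xi_{n_i-1},\ \dots,\ \xi_0,$$
in this order, with the depths $n_i$ specified below. Number all moves consecutively, and let $J_i$ be the total number of moves in the first $i+1$ rounds. Every move uses a larger time $t$ than all earlier moves.

In round $i$, a move for $\xi_n$ with $n\ge1$ makes a prefix of $\xi_n$ $J_i$-overloaded. The next move is for $\xi_{n-1}$, whose sets converge to $\xi_n$. We take its time so large that every node in its batch extends that overloaded prefix.

It remains to choose the depths and the first, or *opening*, move of each round.

**(a) The chain ends at $\xi_n$, whose sets are empty, constant, or scattered.** Take $n_i=n$. The opening batches are empty, or nodes in different opening batches are unrelated.

**(b) The chain ends at $\xi_n$, whose sets converge to a sequence $\zeta$ that is not live.** Take $n_i=n$. Make all nodes in the opening batch of round $i$ extend the length-$i$ prefix of $\zeta$.

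**(c) We have $\xi_{n+1}=\xi_m$ for some $1\le m\le n$.** Take $n_i=n$. For $i\ge2$, make all nodes in the opening batch extend the prefix of $\xi_m$ that was $J_{i-1}$-overloaded in round $i-1$.

**(d) The chain is infinite and its members are distinct.** Choose pairwise unrelated nodes $\rho_i$ and depths $n_i$ such that $\rho_i$ is a prefix of $\xi_{n_i+1}$. Make all nodes in the opening batch of round $i$ extend $\rho_i$.

To find the $\rho_i$ in (d), maintain an infinite subset of $\{\xi_1,\xi_2,\dots\}$ whose members extend none of the nodes chosen so far. Take two members, and unrelated prefixes of them that are longer than all earlier choices. For one of these two prefixes, infinitely many members do not extend it. Choose that prefix and keep those members.

Call the opening batches *exceptional*, apart from those of rounds $i\ge2$ in case (c). Let $B_\infty$ be the union of all the sets $B$ constructed. We have two properties.

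- **(P1)** If the batch of move $j$ is not exceptional, all its nodes are $j$-overloaded by $B_\infty$. This holds because $j\le J_{i-1}\le J_i$ for every move $j$ in round $i$.
- **(P2)** Each live sequence has prefixes in only finitely many exceptional batches. In cases (a), (c) and (d), there is at most one such batch. In case (b), a live sequence shares only finitely many prefixes with $\zeta$.

### A.6 Completing the Proof

Let $\operatorname{supp}(h)=\mathcal X\setminus B_\infty$. Then $h$ is tail-closed and $n_h(x_{1:u})\le g(u)+1$ for all $u$. So its support is nonempty, and $x$ is a $g$-noisy enumeration of $h$. Each round makes a later output of $\mathcal G$ negative. Hence $\mathcal G$ fails on $(h,x)$.

It remains to show that $h\in\mathcal H_{\mathcal F}$. Let $f\in\mathcal F$, and let $y$ be $f$-bounded for $h$. Choose an integer $C\ge0$ with $n_h(y_{1:t})\le\lfloor f(t)\rfloor+C$ for all $t$. Since $e$ is injective, no prefix of $\xi(y,f)$ is $j$-overloaded by $B_\infty$ for any $j\ge C$.

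Every damaged node is the initial column or belongs to a batch. By (P1), a damaged prefix of $\xi(y,f)$ is therefore the initial column, lies in one of the first $C$ batches, or lies in an exceptional batch. Batches are finite, so (P2) leaves only finitely many damaged prefixes. ∎

## B Proof of Theorem 3.5

Let $F(t)=f(t)+\sqrt t$ and $k(t)=\lceil(t/F(t))^{1/3}\rceil$. This $k$ is non-decreasing and unbounded. Call a set of nodes *small* if it has at most one element, or if for some $t$ it has at most $t$ elements and avoids $T_{k(t)}$. Subsets of small sets are small.

Let $\mathcal K_f$ consist of the tail-closed $h$ for which at most one of $\pi_1,\pi_2$ is damaged, and which satisfy the following for all streams $y$ and all integers $t\ge1$ and $C\ge0$:

> $(\ast)$ If $n_h(y_{1:s})\le\lfloor f(s)\rfloor+C$ for all $s\le t$, then the damaged prefixes of $\xi(y,f)$ of length at most $t$ form a union of $C+2$ small sets.

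Each of these constraints involves finitely many values of $h$, so $\mathcal K_f$ is closed.

**The class is contained in $\mathcal H_{\{f\}}$.** Its members have nonempty support. Suppose that $y$ is $f$-bounded for some $h\in\mathcal K_f$, and that infinitely many prefixes of $\xi(y,f)$ are damaged. By $(\ast)$, there is a $C$ such that every finite set of these prefixes can be partitioned into $C+2$ small sets. By König's lemma, all of them can be partitioned into $C+2$ parts whose finite subsets are small.

One part is infinite. However, any node $w$ in it belongs to $T_{k(t)}$ for all large $t$, so the small sets containing $w$ have bounded size. This is a contradiction. By Lemma 3.3, $\mathcal K_f$ is UUS, has Closure dimension $0$, and tolerates $f$.

**No rate $g\not\preceq f$ is tolerated.** Replace $g(t)$ by $\min\{g(t),F(t),t\}$. This smaller rate still satisfies $g\not\preceq f$, and our $k$ satisfies (1) for it. Run Appendix A with $\mathcal F=\{f\}$ and this $k$. The hypotheses used in Section A.4 have at most one damaged column, so they belong to $\mathcal K_f$.

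In Section A.5, let every move avoid columns $\pi_1$ and $\pi_2$. We also adjust case (b). Since $\zeta$ is not live, either some entry $\zeta_t$ is not of the form $e(\cdot,\lfloor f(t)\rfloor)$, or two entries encode the same example. So $\zeta$ has a prefix that no live sequence extends. Make all opening batches extend this prefix as well. Now, in every case, a live sequence has prefixes in at most one exceptional batch.

Every batch is small. Indeed, it has at most one node, or it consists of at most $t$ nodes from a $k(t)$-block of the second kind. Under the premise of $(\ast)$, no prefix of $\xi(y,f)$ of length at most $t$ is $j$-overloaded for $j\ge C$. By (P1), the damaged ones are covered by the first $C$ batches, one exceptional batch, and the initial column. So the constructed hypothesis satisfies $(\ast)$ and belongs to $\mathcal K_f$. ∎

## C Proof of Theorem 3.6

Take $\mathcal H=\mathcal H_{\mathcal F}$, where $\mathcal F$ is the set of all rates. By Lemma 3.3, only the negative statement needs proof. We reuse Sections A.4–A.6 with a different stream and simpler moves.

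Let $x$ list the rare examples at the perfect-square positions, and the heads $(\pi_1,1),(\pi_2,1),\dots$ in order at the other positions. For a live $\xi=\xi(y,f)$, put $k(t)=\lceil(t/(f(t)+1))^{1/2}\rceil$. Then
$$k(t)\to\infty\qquad\text{and}\qquad\frac{t}{4k(t)}-f(t)\to\infty.\tag{4}$$
Partition the columns into $4k(t)$ groups:

- the $k(t)$-blocks;
- the singletons $\{\pi_i\}$ with $i\le k(t)$;
- the columns $\pi_i$ with $i>k(t)$, grouped by the residue of $i$ modulo $k(t)$.

Choose a group containing the most terms of $y_{1:t}$, and let $Q_t$ be its columns met by $y_{1:t}$. If infinitely many $Q_t$ come from residue classes, thin them to be pairwise disjoint, and hence scattered. Otherwise apply Lemma A.1.

A move for $\xi$ adds $Z^\downarrow$, where $Z$ consists of the terms of $y_{1:t}$ in columns of $Q_t$. By (4), for every $j$ and all large $t$, this makes the length-$t$ prefix of $\xi$ $j$-overloaded.

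Given $\delta>0$, a move at a large enough time adds at most $\delta u$ heads of $x_{1:u}$, simultaneously for all $u$. Indeed, a residue class contributes at most $u/k(t)$. A single column $\pi_i$ contributes at most $u/i$, and $i\to\infty$ unless the sets are constant. In the constant case, the column is in $B$ from the start. The same bound holds for moves for $\xi_0$.

Run the schedule of Section A.5, requiring $\delta=2^{-j}$ in move $j$ in place of affordability. Properties (P1) and (P2) are unchanged. For each $j$, the initial column and the first $j$ moves contribute a finite number $b_j$ of heads, so
$$B_\infty[u]\le b_j+2^{-j}u+\sqrt u.$$
Hence $B_\infty[u]=o(u)$. As in Section A.6, the resulting hypothesis belongs to $\mathcal H$, and the generator fails on it. In the two cases settled directly in Section A.4, the noise is at most $1+\sqrt u$. ∎

## D Proof of Theorem 3.7

We first record an auxiliary bound on closures.

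**Lemma D.1.** *Suppose that $\operatorname{NC}_1(\mathcal H)\le d$, that $|S|>d(n+1)$, and that $\mathcal H(S;n)\ne\emptyset$. Then $\langle S\rangle_{\mathcal H,n}$ is infinite.*

*Proof.* Group the hypotheses of $\mathcal H(S;n)$ by their restrictions to $S$, and intersect the supports within each group. This gives finitely many sets, each missing at most $n$ points of $S$. Suppose that their intersection is finite. Choose a minimal subfamily $A_1,\dots,A_m$ with finite intersection $A$.

By minimality, we can choose distinct $z_i\in\bigcap_{j\ne i}A_j$, where an empty intersection means $\mathcal X$. Every hypothesis in the group of $A_j$ contains all the $z_i$ except possibly $z_j$. Thus $\langle z_{1:m}\rangle_{\mathcal H,1}\subseteq A$, and so $m\le d$.

All hypotheses in these groups contain $A$. Hence also $\langle A\rangle_{\mathcal H,1}\subseteq A$, and $|A|\le d$. But $|A|\ge|S|-mn>d$, a contradiction. ∎

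**1 implies 2.** By Lemma 2.1, $\mathcal H$ is a non-decreasing union of classes $\mathcal H_i$ with $d_i=\operatorname{NC}_1(\mathcal H_i)<\infty$. Given a rate $f$, let $i_t$ be the largest $i\le t$ with
$$d_i(\lfloor f(t)\rfloor+i+1)<t.$$
Since $f(t)=o(t)$, this index exists for large $t$ and tends to infinity. Fix an ordering of $\mathcal X$. Output the first unseen example of $\langle x_{1:t}\rangle_{\mathcal H_{i_t},\lfloor f(t)\rfloor+i_t}$ when one exists, and a fixed example otherwise. This generator is set-driven.

On an $f$-bounded stream for $h\in\mathcal H$, we eventually have $h\in\mathcal H_{i_t}(x_{1:t};\lfloor f(t)\rfloor+i_t)$. By Lemma D.1, the closure is then an infinite subset of $\operatorname{supp}(h)$, so the generator succeeds.

**2 implies 3.** This is immediate.

**3 implies 1.** Let the set-driven generator $\mathcal G$ tolerate an unbounded rate $f$. Call a finite sequence $\sigma$ of distinct examples *legal for $h$* if $n_h(\sigma_{1:t})\le f(t)$ for all $t\le|\sigma|$. Appending a new positive example preserves legality.

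Each $h\in\mathcal H$ has a legal sequence $\sigma_h$ such that $\mathcal G$ outputs a new positive example on every legal extension of $\sigma_h$. Otherwise we could alternately extend to a legal sequence on which $\mathcal G$ errs and append the first unseen positive example. This would build an $f$-noisy enumeration with infinitely many errors.

Let $X_i$ be the first $i$ examples of $\mathcal X$, and let $\mathcal H_i$ consist of those $h\in\mathcal H$ for which all terms of $\sigma_h$ lie in $X_i$. These classes are non-decreasing and cover $\mathcal H$. By Lemma 2.1, it suffices to show that $\operatorname{NC}_i(\mathcal H_i)<\infty$.

Choose $d\ge2i$ with $f(d-2i)\ge2i$. Suppose that $|S|\ge d$ and that $A=\langle S\rangle_{\mathcal H_i,i}$ is a finite set. Put $U=S\cup X_i\cup A$.

Each $h\in\mathcal H_i(S;i)$ has at most $2i$ negative examples in $U$. List $U$ by starting with $\sigma_h$, continuing with the remaining positive examples, and ending with the remaining negative ones. The last group occurs after time $d-2i$, so this list is a legal extension of $\sigma_h$.

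Since $\mathcal G$ is set-driven, it has the same output on all these lists. That output lies in $\operatorname{supp}(h)\setminus U$ for every $h\in\mathcal H_i(S;i)$, and hence in $A\setminus U=\emptyset$. This contradiction gives $\operatorname{NC}_i(\mathcal H_i)<d$. ∎
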